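# Pointwise stability estimates for solution selections of variational conditions with nonzero degree

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the parametric variational conditions
$$0\in f(\mu,x)+N_{K(\lambda)}(x)$$
in $R^n$, with parameters in topological spaces. We assume that $f$ is continuous, that the localized resolvent of the normal cone is single-valued and continuous, and that the natural map has nonzero degree. Under these assumptions Kien and Wong proved lower semicontinuity of the solution map at one parameter, where the solution is isolated. We construct two random selections of exact solutions on a neighborhood of that parameter. At every parameter of the neighborhood we bound their expected displacement under the worst perturbation of a given size, chosen after the random draw. The first bound involves the diameters of the components of the sets of approximate solutions, and it gives almost sure continuity wherever the local solution set is totally disconnected. The second is the one-dimensional Hausdorff content of such a set. For tilted problems we obtain a deterministic selection. At parameters with Lipschitz data, its worst displacement averaged over the tilt is $O(\delta\psi(\delta))$, where $\psi$ is prescribed and tends to infinity arbitrarily slowly.

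**Keywords** Solution stability · Parametric variational conditions · Degree theory · Natural map · Selection · Lower semicontinuity

## 1 Introduction

A central question of sensitivity analysis is whether a solution can be kept under control while the data move. It is hardest when solutions are not unique and can appear, merge and vanish.

Let $M$ and $\Lambda$ be topological spaces, $f:M\times R^n\to R^n$ a function and $K:\Lambda\to2^{R^n}$ a multifunction. For $\nu=(\mu,\lambda)$, denote by $S(\nu)$ the solution set of
$$0\in f(\mu,x)+N_{K(\lambda)}(x),\tag{1}$$
where the normal cone is understood as in [8]. We first describe the work closest to ours.

Pang [16] used degree theory to study parametric nonsmooth equations with multivalued solution sets; see also [3, Chapter 5]. Robinson [18] treated nonconvex sets $K(\lambda)$ through a localized normal map. Kien and Wong [8] replaced it by the natural map, and Kien, Wong, Wong and Yao [9] considered set-valued operators. These results give existence of perturbed solutions and estimates relative to the reference solution set.

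Han and Pang [4] gave conditions for continuous single-valued selections, in particular for affine and monotone problems. Ma and Sun [13] showed that over $C^2$-cone reducible convex sets the Aubin property is equivalent to strong regularity, and hence forces local uniqueness. Nonzero degree implies none of these properties.

We use the maximum norm $|\cdot|$ on $R^n$ and the uniform norm $\|\cdot\|$ for maps. The following properties of the Brouwer degree can be found in [12].

**Theorem 1.1** *Let $U\subset R^n$ be bounded and open, and let $G:\overline U\to R^n$ be continuous with no zero on $\partial U$.*

*(a) If $\deg(G,U,0)\ne0$, then $G$ has a zero in $U$.*

*(b) If the zeros of $G$ lie in disjoint open subsets $U_1,\dots,U_m$ of $U$, then $\deg(G,U,0)=\sum_i\deg(G,U_i,0)$.*

*(c) The degree is constant along homotopies with no zero on $\partial U$.*

Let $x_0\in S(\nu_0)$, where $\nu_0=(\mu_0,\lambda_0)$. Let $X_0,M_0,\Lambda_0$ be neighborhoods of $x_0,\mu_0,\lambda_0$, and let $f$ be continuous on $M_0\times X_0$. The main result of [8] reads as follows.

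**Theorem 1.2** ([8], Theorem 2.1) *Suppose that:*

*(i) for an open neighborhood $Z_0$ of $x_0-f(\mu_0,x_0)$, the multifunction $(\lambda,z)\mapsto X_0\cap(I+N_{K(\lambda)})^{-1}(z)$ is a single-valued continuous function $\pi$ on $\Lambda_0\times Z_0$;*

*(ii) $x_0$ is an isolated zero, with nonzero local degree, of $F_{\nu_0}$, where $F_\nu(x)=x-\pi(\lambda,x-f(\mu,x))$ is the natural map.*

*Then, for some bounded open neighborhood $\Omega$ of $x_0$, the set $\hat S(\nu)=S(\nu)\cap\Omega$ is nonempty for $\nu$ near $\nu_0$, $\hat S(\nu_0)=\{x_0\}$, and $\hat S$ is lower semicontinuous at $\nu_0$.*

This theorem concerns the single parameter $\nu_0$. At parameters arbitrarily near $\nu_0$, the map $\hat S$ may fail to be lower semicontinuous, and it may have no continuous selection. Do the same hypotheses allow one choice of solutions whose stability can be estimated at all nearby parameters?

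We show that they do if the choice is randomized, and Example 2.1 shows that randomization is needed. Theorems 2.1 and 2.2 assume no monotonicity, Lipschitz continuity or isolatedness, and they involve no averaging over parameters. Theorem 2.3 removes the randomization at the price of averaging over tilts.

Several ingredients are borrowed.

- The persistence of essential solutions goes back at least to O'Neill [15]. Together with Michael's theorem [14], it yields continuous probability-valued selections over metrizable sets of parameters with totally disconnected solution sets, but without a rate.
- Our first construction combines bisection by degree [6], the robustness of zeros [2] and exponential perturbation of a maximum [5].
- The second uses a local version of minimal connections [1] and correlated sampling [10]. It was suggested by Kerov's interval shrinkage process [7].
- Stability under shared randomness has been studied for graph algorithms in [11].

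To our knowledge, the estimates below are new.

## 2 Main results

We keep (i) and weaken (ii) to the following condition.

*(ii′) There is a bounded open set $\Omega$ with $\overline\Omega\subset X_0$ such that $x-f(\mu_0,x)\in Z_0$ for all $x\in\overline\Omega$, $F_{\nu_0}$ has no zero on $\partial\Omega$, and $\deg(F_{\nu_0},\Omega,0)\neq0$.*

Condition (ii) gives (ii′) for a small ball $\Omega$. By compactness of $\overline\Omega$ and Theorem 1.1(c), there are $\eta>0$ and a neighborhood $W$ of $\nu_0$ such that $\nu\mapsto F_\nu$ maps $W$ continuously into
$$\mathcal G=\{G\in C(\overline\Omega;R^n):\ |G|>\eta\text{ on }\partial\Omega,\ \deg(G,\Omega,0)\ne0\}.$$
The zero set of $F_\nu$ is $\hat S(\nu)=S(\nu)\cap\Omega$.

A *random selection* is a family of random variables $x_\omega(\nu)\in\hat S(\nu)$, $\nu\in W$, on one probability space. Its displacement is
$$D_\omega(\nu,\delta)=\sup\{|x_\omega(\nu')-x_\omega(\nu)|:\ \nu'\in W,\ \|F_{\nu'}-F_\nu\|\le\delta\}.$$
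Expectations and integrals of such suprema are outer ones.

For $0<t\le\eta$, let $d_\nu(t)$ be the supremum of the diameters of those components of $\{x\in\Omega:|F_\nu(x)|<t\}$ that meet $\hat S(\nu)$. For $t>\eta$, put $d_\nu(t)=\operatorname{diam}\Omega$. The function $d_\nu$ is nondecreasing.

**Theorem 2.1** *Assume (i) and (ii′). There is a random selection with the following properties.*

*(a) For every $\nu\in W$ and $\delta>0$,*
$$E\,D_\omega(\nu,\delta)\le43\int_1^\infty d_\nu(64n\delta s)\,\frac{ds}{s^2}.\tag{2}$$

*(b) If $\hat S(\nu)$ is totally disconnected, then $x_\omega$ is almost surely continuous at $\nu$.*

*(c) The supports $S^*(\nu)$ of the laws of $x_\omega(\nu)$ are nonempty compact subsets of $\hat S(\nu)$, and $S^*$ is lower semicontinuous at every $\nu$ as in (b).*

Let us compare this with Theorem 1.2 before giving the proof. Under (ii) we have $S^*(\nu_0)=\hat S(\nu_0)=\{x_0\}$, so (c) contains that theorem. It also applies at every other parameter with, say, countably many solutions. If $d_\nu(t)\le\kappa t^\theta$ for all $t>0$, with $0<\theta<1$, then (2) gives
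$$E\,D_\omega(\nu,\delta)\le\frac{43\kappa}{1-\theta}(64n\delta)^\theta.\tag{3}$$
Thus the exponent is preserved, and the number of solutions does not enter.

*Proof of Theorem 2.1* We construct a Borel map $(G,\omega)\mapsto X(G,\omega)$, $G\in\mathcal G$, with $G(X(G,\omega))=0$, and put $x_\omega(\nu)=X(F_\nu,\omega)$. We take suprema over all $G'\in\mathcal G$ with $\|G'-G\|\le\delta$. These suprema are universally measurable, because $\mathcal G$ is a Polish space.

For $V\subset\Omega$, let $\rho_G(V)$ be the supremum of those $t\in(0,\eta]$ for which $V$ contains a component of $\{|G|<t\}$ on which $G$ has nonzero degree. Here $\sup\emptyset=0$.

Let $U$ be such a component and let $\|G'-G\|\le\delta<t$. Since $|G|=t$ on $\partial U$, the map $G'$ has nonzero degree on $U$, and every component of $\{|G'|<t-\delta\}$ that meets $U$ lies in $U$. By additivity, one of these components has nonzero degree. Hence
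$$|\rho_{G'}(V)-\rho_G(V)|\le\|G'-G\|.\tag{4}$$
Taking $G'=G$ shows that every positive $t<\rho_G(V)$ has the defining property. Also $\rho_G(\Omega)=\eta$.

Put $r_k=4^{-k}\operatorname{diam}\Omega$. A set $V$ of diameter at most $r_k$ lies in a closed cube of side $r_k$. In that cube take the $9^n$ points of a grid with mesh $r_k/8$. The *children* $V^i$ of $V$ are its intersections with the open cubes of side $r_k/4$ centered at these points. They have diameter at most $r_{k+1}$, and every subset of $V$ of diameter less than $r_k/16$ lies in one of them.

Let $\beta=4n$. Let $\xi_{k,i}$ be independent variables on $[0,\log2]$ with density proportional to $e^{-\beta u}$. Start with $V_0=\Omega$. Given $V_k$, put $m_k=\max_i\rho_G(V_k^i)$.

- If $m_k>0$, let $V_{k+1}$ be the first child with the largest score $e^{\xi_{k,i}}\rho_G(V_k^i)$. Then $\rho_G(V_{k+1})\ge m_k/2$.
- If $m_k=0$, stop, and let $X$ be the lexicographically least zero of $G$ in $\overline V_k$.

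If the process never stops, let $X$ be the common point of the sets $\overline V_k$. Each of these sets contains a zero, so $G(X)=0$.

Now fix $G=F_\nu$ and put $t_k=\sup\{t\in(0,\eta]:d_\nu(t)<r_k/16\}$. For $0<t<\min\{\rho_G(V_k),t_k\}$, the set $V_k$ contains a component of $\{|G|<t\}$ with nonzero degree and diameter less than $r_k/16$. This component lies in a child. Hence $m_k\ge\min\{\rho_G(V_k),t_k\}$, and by induction
$$m_k\ge\min_{j\le k}2^{j-k}t_j.\tag{5}$$

Call stage $k$ *safe* if $m_k\ge8\delta$ and the largest score exceeds all others by more than $4\delta$. By (4), passing to $G'$ changes each score by at most $2\delta$, so it does not change the choice at a safe stage. We claim that
$$P(\text{stage }k\text{ is unsafe}\mid V_k)\le\min\{1,64n\delta/m_k\}.\tag{6}$$

We may assume that $\gamma=8\delta/m_k\le1$. The largest score is at least $m_k$, and $1-e^{-\gamma}\ge\gamma/2$. So at an unsafe stage the logarithms of the two largest scores differ by at most $\gamma$.

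Fix all variables except $\xi_{k,i}$. Child $i$ wins with such a gap only if $\xi_{k,i}\in[s,s+\gamma]$, where $s$ is the value above which it wins. The density of $\xi_{k,i}$ at $u\in[0,\log2]$ equals
$$\beta\Big(P(\xi_{k,i}\ge u)+\frac1{2^\beta-1}\Big).$$
The event therefore has probability at most $\beta\gamma\,(P(i\text{ wins})+(2^\beta-1)^{-1})$. Summing over the $9^n\le2^\beta-1$ children gives $2\beta\gamma$, which is (6).

If $k$ is the first unsafe stage, all outputs lie in $\overline V_k$. If there is no unsafe stage, they coincide. With $\varepsilon=64n\delta$, (5) and (6) give
$$E\,D_\omega(\nu,\delta)\le\sum_k\sum_{j\le k}r_k2^{k-j}\min\{1,\varepsilon/t_j\}=2\int_1^\infty\Big(\sum_{j:\,t_j<\varepsilon s}r_j\Big)\frac{ds}{s^2}.$$
If $t_j<t$, then $r_j\le16d_\nu(t)$. The inner sum is thus at most $\frac{64}3d_\nu(\varepsilon s)$, and (a) follows.

Suppose that $\hat S(\nu)$ is totally disconnected. Then $d_\nu(t)\to0$ as $t\to0$, since otherwise a Hausdorff limit of closures of components would be a nontrivial continuum of solutions. So the right side of (2) tends to zero with $\delta$. As $D_\omega(\nu,\delta)$ is monotone in $\delta$, it tends to zero almost surely. This proves (b).

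Finally, let $\nu$ be as in (b) and let an open set $O$ meet $S^*(\nu)$. Then $P(x_\omega(\nu)\in O)>0$. By (a), the same holds for all $\nu'$ near $\nu$, which proves (c). □

For $\theta=1$, the integral in (2) produces a factor $\log(1/\delta)$. Our second version of Theorem 1.2 has no such factor. For a compact set $A$, let $\mathcal H(A)$ be the infimum of the sum of the sides of finitely many open cubes covering $A$. This is the one-dimensional Hausdorff content of $A$.

**Theorem 2.2** *Assume (i) and (ii′). There is a random selection such that, for every $\nu\in W$ and $0<\delta\le\eta$,*
$$E\,D_\omega(\nu,\delta)\le C_n\,\mathcal H\big(\{x\in\overline\Omega:|F_\nu(x)|\le\delta\}\big),\tag{7}$$
*where $C_n$ depends only on $n$.*

For instance, suppose that $\hat S(\nu)$ has $m$ points and that $\operatorname{dist}(x,\hat S(\nu))\le\kappa|F_\nu(x)|$ on $\Omega$. Then the right side of (7) is at most $2C_nm\kappa\delta$, even if solutions merge or vanish at $\nu$. Such an error bound holds when $f(\mu,\cdot)$ is affine and $K(\lambda)$ is a convex polyhedron [17].

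*Proof* We again construct a Borel rule $X(G,\omega)$ on $\mathcal G$. After a homothety, $\overline\Omega\subset(-1,1)^n$. Below, $C$ denotes constants depending only on $n$. Put
$$R=8\cdot19^n,\qquad N=(18R+1)^n,\qquad r_k=R^{-k},\qquad L_k=r_kZ^n.$$
The points of $L_k$ are the *nodes* of level $k$, and each node carries its level.

*Step 1: weights.* Let $U$ be an open cube. A finite family of open cubes is *admissible* for $U$ if its union contains the zeros of $G$ in $\overline U$, and $\deg(G,A\cap\Omega,0)=0$ for every component $A$ of the union with $\overline A\subset U$. By additivity, adding cubes preserves admissibility.

Let $\ell(U)$ be the infimum of the sum of the sides over admissible families. It increases with $U$ and vanishes if $\overline U$ contains no zero. It is upper semicontinuous, hence Borel, in $G$. For $v\in L_k$, put
$$a(v)=\min\{1,\ell(\{x:|x-v|<2r_k\})/r_k\},\qquad T_t(v)=\sum_{u\in L_{k+1},\ |u-v|\le tr_k}a(u).$$
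We claim that
$$T_2(v)\ge\min\{1,Ra(v)\}.\tag{8}$$

Suppose that $T_2(v)<1$. Choose admissible families for the cubes of the nodes $u$ in this sum, with total side length less than $r_{k+1}$ and arbitrarily close to $r_{k+1}T_2(v)$. Together they cover the zeros in the closed cube of $v$. A component of their union that lies in this cube has diameter less than $r_{k+1}$ and contains a point within $r_{k+1}/2$ of some $u$. Its closure therefore lies in the cube of $u$, so its degree is zero. Thus the combined family is admissible for the cube of $v$, which proves (8).

At level $0$ we have $a(0)=1$. Otherwise all zeros would lie in components of degree zero, contrary to $\deg(G,\Omega,0)\neq0$.

*Step 2: the rule.* A *state* is a pair $\sigma=(v,t)$, called *short* if $t=2$ and *long* if $t=9$. Put
$$s(v)=\min\{1,(4T_4(v)-1)_+\},\qquad w(v,9)=a(v)s(v),\qquad w(v,2)=a(v)(1-s(v)).$$
A state is *active* if its weight $w$ is positive. The *successors* of $\sigma=(v,t)$, $v\in L_k$, are the states at the nodes $u\in L_{k+1}$ with $|u-v|\le tr_k$. Their total weight is $T(\sigma)=T_t(v)\le N$. By (8), an active state satisfies
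$$T(\sigma)>1/4\ \text{ if it is long},\qquad T(\sigma)\ge Rw(\sigma)\ \text{ if it is short}.\tag{9}$$

Attach to every state an independent sequence of independent *proposals* $(\tau,\theta)$, where $\tau$ is a uniformly distributed successor and $\theta$ is uniform on $[0,1]$. Discard the null event that some sequence is not dense. From $\sigma$, move to the first proposed $\tau$ with $\theta<w(\tau)$. This gives a Markov chain with transition probabilities $w(\tau)/T(\sigma)$. It can start at any *viable* state, meaning an active state or a long state with $T\ge1/4$.

The nodes of the chain started at $\sigma$ converge to a point $X_\sigma$, which lies within $10r_k$ of the node of level $k$. Each active node of level $k$ is within $2r_k$ of a zero, so $G(X_\sigma)=0$. Let $X$ be the limit for the initial state $(0,9)$ of level $0$, which is active for every $G\in\mathcal G$. Let $P(\sigma)$ be the probability that this chain visits $\sigma$.

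*Step 3: estimates relative to a point $y\in R^n$.* For viable $\sigma$ put $e(\sigma)=E|X_\sigma-y|$. Let $m(v)$ be the sum of $w(\sigma)e(\sigma)$ over the active states at $v$. For $\sigma=(v,t)$ of level $k$,
$$T(\sigma)e(\sigma)=\sum_{u\in L_{k+1},\ |u-v|\le tr_k}m(u).\tag{10}$$
From an active state, the next node is within $4r_k$ with probability at least $1/(4N)$. Consequently, for active $\sigma$ at $v\in L_k$,
$$|v-y|\ge5r_k\ \Longrightarrow\ e(\sigma)\ge\frac{r_k}{8N},\quad m(v)\ge\frac{a(v)r_k}{8N}.\tag{11}$$

Put $\varepsilon=1/(32N^3R^3)$. Call an active long state $\sigma$ of level $k$ *focused* if $e(\sigma)\le\varepsilon r_k$. For such a state, and $v'\in L_{k+1}$, we claim:

(A) if $|v'-y|\le3r_{k+1}$, then $T_4(v')\ge3/4$ and $e(v',9)\le Ce(\sigma)$;

(B) if $3r_{k+1}<|v'-y|\le5r_{k+1}$, then $a(v')r_k\le Ce(\sigma)$.

By (11), the node of $\sigma$ is within $5r_k$ of $y$. So the sum (10) includes all nodes of $L_{k+1}$ within $13r_{k+1}$ of $y$. By (10) and (11), the successor nodes at distance at least $5r_{k+1}$ from $y$ have total $a$-weight at most $8N^2R\varepsilon\le1/8$. At most $10^n$ successor nodes remain, so one of them, $c$, has $a(c)\ge1/R$. Then $T_2(c)\ge1$ and $s(c)=1$. Applying (10) twice gives
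$$\sum_{u\in L_{k+2},\ |u-c|\le9r_{k+1}}m(u)\le NR\,m(c)\le N^2R\,e(\sigma).\tag{12}$$

By (11), the nodes in (12) with $|u-y|\ge5r_{k+2}$ have total weight at most $8N^3R^3\varepsilon=1/4$. Hence the nodes with $|u-c|\le2r_{k+1}$ and $|u-y|<5r_{k+2}$ have total weight at least $3/4$. This proves the first part of (A). It also shows that $|c-y|\le3r_{k+1}$.

Next we show that
$$m(u)\le Ce(\sigma)\quad\text{for all }u\in L_{k+2}\text{ with }|u-y|\le12r_{k+1}.\tag{13}$$
If $u$ does not occur in (12), then $|u-y|>6r_{k+1}$. A nearest node $\hat u\in L_{k+1}$ then satisfies $5r_{k+1}\le|\hat u-y|\le13r_{k+1}$. Its cube contains that of $u$, so $a(u)\le Ra(\hat u)$. By (11) and (10),
$$m(u)\le13r_{k+1}a(u)\le Cm(\hat u)\le Ce(\sigma).$$
This proves (13). The second part of (A) follows from (10) and (13). For (B), use $a(v')\le T_2(v')$ and apply (11) and (13) to each node in $T_2(v')$.

Call a state $(v,t)$ of level $k$ *near* $y$ if $|v-y|\le(t+1)r_k$. A chain that visits such a state ends within $20r_k$ of $y$. Summing over active states of all levels, we get
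$$\sum_{\sigma\text{ long, near}}\frac{P(\sigma)e(\sigma)}{r_k}\le E\sum_{k:\ |X-y|\le20r_k}\frac{|X-y|}{r_k}\le40.\tag{14}$$

For an active short state $\tau$, (9) gives
$$\frac{P(\tau)}{T(\tau)}\le\frac1R\sum_{\sigma\to\tau}\frac{P(\sigma)}{T(\sigma)},\tag{15}$$
where the sum is over its active predecessors. If $\tau$ is near $y$, so are these predecessors, and by (A) none of them is focused. The long ones therefore satisfy $1/T(\sigma)\le4e(\sigma)/(\varepsilon r_k)$. Each level has at most $7^n\le R/2$ near short states. Sum (15) over these states up to any level, absorb the short terms on the right, and use (14). This gives
$$\sum_{\sigma\text{ short, near}}\frac{P(\sigma)}{T(\sigma)}\le C.\tag{16}$$

*Step 4: perturbations.* Cover $\{|G|\le\delta\}$ by finitely many open cubes with centers $y_i$ and sides $h_i$, and put $h=\sum h_i$. Primes will refer to any $G'\in\mathcal G$ with $\|G'-G\|\le\delta$.

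The linear homotopy from $G$ to $G'$ has all its zeros in $\{|G|\le\delta\}$. Hence, on adding the covering cubes that meet $\overline U$, an admissible family for either map becomes admissible for the other. So $|\ell'(U)-\ell(U)|$ is at most the sum of the corresponding $h_i$.

Let $c_0>0$ be a small constant depending on $n$, and let $J$ be the largest integer with $h\le c_0r_{J+1}$. If $J<1$, the required bound $Ch$ is trivial. Otherwise $r_J\le Ch$.

Let $k<J$, and let $\tau$ be a state at $v'\in L_{k+1}$. We have $|w'(\tau)-w(\tau)|\le|a'(v')-a(v')|+a(v')|s'(v')-s(v')|$. It follows that $|w'(\tau)-w(\tau)|\le b(\tau)=\sum_ib_i(\tau)$, where
$$b_i(\tau)=\frac{(R+4NR^2)h_i}{r_k}\cdot\begin{cases}1,&|v'-y_i|\le3r_{k+1},\\a(v'),&3r_{k+1}<|v'-y_i|\le5r_{k+1},\\0,&\text{otherwise.}\end{cases}$$
Choose $c_0$ so small that $|T_4'(v')-T_4(v')|\le1/4$ and that the sum of $b$ over the successors of any state of level $k$ is at most $1/8$. Note that $b_i$ vanishes on the successors of $\sigma$ unless $\sigma$ is near $y_i$.

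Call the step from $\sigma$ *safe* if the first proposal with $\theta<w(\tau)+b(\tau)$ has $\theta<w(\tau)-b(\tau)$. In that case the chains of all the maps $G'$ make the same move from $\sigma$. Divide the interval $[w(\tau)-b(\tau),w(\tau)+b(\tau))$ into pieces of lengths $2b_i(\tau)$. This splits the unsafe event into events $U(i,\tau)$ with
$$P(U(i,\tau))\le2b_i(\tau)/T(\sigma).\tag{17}$$

We first need a rough bound. Let $\tau$ be viable of level $l\le J$, and take the supremum over those $G'$ for which $\tau$ is active. Then
$$E\sup|X'_\tau-X_\tau|\le C(J-l+1)\,h\max\{1,1/T(\tau)\}.\tag{18}$$
Indeed, for the chain started at $\tau$, the visiting probability of each state divided by its value of $T$ is at most $\max\{4,1/T(\tau)\}$. This follows by induction from (9) and (15), since a state has at most $2\cdot19^n\le R$ predecessors. Each $y_i$ is near at most $C$ states of a level. By (17), the step at a level $k<J$ is unsafe with probability at most $C\max\{1,1/T(\tau)\}h/r_k$. If it is the first unsafe step, the limits differ by at most $20r_k$. If there is none, they differ by at most $20r_J$. Summation gives (18).

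*Step 5: conclusion.* For active $\sigma$ of level $k<J$, let $\Gamma_i(\sigma)$ be the expectation of $\sup|X'_\sigma-X_\sigma|$ on the event $\bigcup_\tau U(i,\tau)$. Considering the first unsafe step, and using independence between levels, we obtain
$$E\sup|X'-X|\le20r_J+\sum_i\sum_{k<J}\ \sum_{\sigma\text{ of level }k}P(\sigma)\Gamma_i(\sigma).\tag{19}$$

Fix $i$ and apply Step 3 with $y=y_i$. Only near states contribute, and (17) gives $\Gamma_i(\sigma)\le Ch_i/T(\sigma)$. By (16), the short states contribute at most $Ch_i$. For a long state that is not focused, $\Gamma_i(\sigma)\le Ch_ie(\sigma)/r_k$. By (14), these states also contribute at most $Ch_i$.

Now let $\sigma$ be focused. For a successor $\tau$, let $Y(\tau)$ be the supremum of $|X'_\tau-y_i|$ over those $G'$, including $G$, for which $\tau$ is active. Put $Y(\tau)=0$ if there are none. These variables are at most $Cr_k$ and are independent of the proposals at $\sigma$.

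On $U(i,\tau)$, each chain moves either to $\tau$ or to a later proposal $\tau'$. That proposal has $\theta<w+b$ and comes no later than the first proposal with $\theta<w-b$. Since $\sum(w-b)_+\ge1/8$, the conditional expected number of such occurrences of $\tau'$ is at most $8(w+b)(\tau')$. The triangle inequality through $y_i$ gives
$$\Gamma_i(\sigma)\le C\sum_\tau b_i(\tau)\Big(EY(\tau)+\sum_{\tau'}(w+b)(\tau')\,EY(\tau')\Big).$$
Put $Q=e(\sigma)+(J-k)h$. We estimate the terms in turn.

- By (9), (10) and (18), $\sum_{\tau'}w(\tau')EY(\tau')\le CQ$. Also $\sum_{\tau'}b(\tau')EY(\tau')\le Ch$.
- Suppose that the node of $\tau$ is within $3r_{k+1}$ of $y_i$. By (A) and the choice of $c_0$, we have $s'=1$ at that node for every $G'$. Thus $Y(\tau)=0$ if $\tau$ is short. If $\tau$ is long, (A) and (18) give $EY(\tau)\le CQ$.
- For the other $\tau$ with $b_i(\tau)>0$, (B) gives $b_i(\tau)EY(\tau)\le Ch_ie(\sigma)/r_k$.

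Hence $\Gamma_i(\sigma)\le Ch_iQ/r_k$. By (14) and the inequality $\sum_{k<J}(J-k)h/r_k\le C$, the focused states contribute at most $Ch_i$ as well. So the right side of (19) is at most $Ch$. Taking the infimum over covers proves (7). □

Because the supremum in (7) stands inside the expectation, a tilt can serve as the source of randomness. Consider
$$p\in f(\mu,x)+N_{K(\lambda)}(x),\qquad F_{\nu,p}(x)=x-\pi(\lambda,x-f(\mu,x)+p).\tag{20}$$
Shrink $W$ and choose a cube $\Pi=(-2^{-l},2^{-l})^n$ so that $F_{\nu,p}\in\mathcal G$ on $W\times\Pi$.

**Theorem 2.3** *Assume (i) and (ii′). Let $\psi:(0,\infty)\to[1,\infty)$ satisfy $\psi(\delta)\to\infty$ as $\delta\to0$. There is a deterministic solution $x(\nu,p)\in\Omega$ of (20), defined on $W\times\Pi$ and Borel in $p$, with the following property. If $\nu=(\mu,\lambda)\in W$ is such that $f(\mu,\cdot)$ is Lipschitz on $X_0$ and $\pi(\lambda,\cdot)$ is Lipschitz on $Z_0$, then for all small $\delta$*
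$$\int_\Pi\sup\big\{|x(\nu',p)-x(\nu,p)|:\ \nu'\in W,\ \|F_{\nu',p}-F_{\nu,p}\|\le\delta\big\}\,dp\le C\,\delta\,\psi(\delta),$$
*with $C$ independent of $\delta$.*

The data at $\nu'$ need only be continuous, and $\nu'$ may depend on $p$. The condition on $\pi$ is automatic when $K(\lambda)$ is closed and convex.

*Proof* The sample space in Theorem 2.2 is standard Borel, so we may take $\omega$ to be a sequence of fair bits. Choose integers $0<m_1<m_2<\cdots$ such that $\psi(\delta)\ge2^j$ whenever $\delta<2^{1-m_j}$. Let $\omega(p)$ consist of the binary digits of the fractional part of $p_1$ in positions $m_1,m_2,\dots$. Put
$$x(\nu,p)=X(F_{\nu,p},\omega(p)).$$

For small $\delta$, divide $\Pi$ into dyadic cubes $Q$ of side $2^{-m}\in(\delta/2,\delta]$, with centers $p_Q$. For $p$ uniform on $Q$, only the digits with $m_j\le m$ are fixed. So the law of $\omega(p)$ is at most $\psi(\delta)$ times the law of fair bits.

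Let $L$ be a common Lipschitz constant and put $\delta'=(L+1)\delta$. For $p\in Q$, the map $F_{\nu,p}$ and all the maps $F_{\nu',p}$ in the supremum lie within $\delta'$ of $F_{\nu,p_Q}$. The estimate proved for the rule $X$ therefore bounds the integral by
$$2C_n\psi(\delta)\,\delta^n\sum_Q\mathcal H(\{|F_{\nu,p_Q}|\le\delta'\}).\tag{21}$$

The points $z=x-f(\mu,x)+p$, with $x\in\overline\Omega$ and $p\in\Pi$, form a bounded subset of $Z_0$. Take a $\delta$-net $\{z_j\}$ of this subset with $O(\delta^{-n})$ points. The normal map $H(z)=f(\mu,\pi(\lambda,z))+z-\pi(\lambda,z)$ is Lipschitz, and
$$H(z)-p=f(\mu,\pi(\lambda,z))-f(\mu,x)+F_{\nu,p}(x).$$
Hence $|F_{\nu,p_Q}(x)|\le\delta'$ implies that, for some $j$,
$$|x-\pi(\lambda,z_j)|\le C\delta\quad\text{and}\quad|H(z_j)-p_Q|\le C\delta.$$
For each $j$, the second inequality holds for boundedly many $Q$. So the sum in (21) is $O(\delta^{1-n})$, which completes the proof. □

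We do not know whether the factor $\psi$ can be removed. We close with examples in which $n=1$ and $K(\lambda)=R$, so that $F_\nu=f(\mu,\cdot)$.

**Example 2.1** Let $f(\mu,x)=x^3-\mu_1x-\mu_2$, $\mu_0=(0,0)$ and $\Omega=(-1,1)$. Theorem 1.2 applies at $\mu_0$. For every small $\mu_1>0$, the solution curve has two folds in $\mu_2$. Hence no neighborhood of $\mu_0$ carries a continuous single-valued selection, and $\hat S$ is not lower semicontinuous at the folds.

On an interval of length $r$, the maximum modulus of a monic cubic is at least $r^3/32$. Thus $d_\nu(t)\le\kappa t^{1/3}$ uniformly in $\nu$. By (3), $E\,D_\omega(\nu,\delta)\le C\delta^{1/3}$ at every $\nu\in W$, including the folds, and $S^*$ is lower semicontinuous on all of $W$. The exponent cannot be improved, as the case $\mu_1=0$ shows.

**Example 2.2** Let $f(\mu,x)=\operatorname{sgn}(x)(|x|-1)_+-\mu$ and $\Omega=(-2,2)$. The solution is unique for small $\mu\neq0$ and jumps across the solution set $[-1,1]$ at $\mu=0$. So the hypothesis in Theorem 2.1(b) cannot be omitted.

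**Example 2.3** In general, no single selection satisfies both Theorem 2.1 and Theorem 2.2. Let $A\subset[0,1]$ be a Cantor set containing $0$ and $1$, of measure greater than $1-\varepsilon$, where $\varepsilon$ is small. Put $g(x)=x$ for $x\le0$ and $g(x)=\operatorname{dist}(x,A)$ for $x\ge0$. Take $f(\mu,x)=g(x)-\mu$, $\Omega=(-2,3)$, $W=(-1,1)$ and $\eta=1$.

For $\mu<0$ the only solution is $\mu$, for $\mu=\varepsilon$ it is $1+\varepsilon$, and $\hat S(0)=A$ is totally disconnected. The selection of Theorem 2.1 therefore tends to $0$ almost surely as $\mu\to0$.

Now let a selection satisfy (7), and put $\delta=\varepsilon/m$. The sets $\{|g-j\delta|\le\delta\}$, $2\le j<m$, lie in $\{0<g\le2\varepsilon\}$, which has measure at most $3\varepsilon$. They cover each point at most three times. On the line, $\mathcal H$ is Lebesgue measure. Summing (7) gives
$$E|x_\omega(2\delta)-(1+\varepsilon)|\le9C_1\varepsilon\quad\text{for every }m\ge3.$$
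For small $\varepsilon$, this selection is not almost surely continuous at $0$.
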